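\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\begin{document}

\title{Remaining loads in an SM/PH/$c$ queue with impatient customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note proves two results on the joint stationary distribution of the
remaining loads in a first-come first-served queue with $c$ servers and
impatient customers. The first is an exact formula for finite-state
semi-Markov arrivals, server-dependent phase type service times and any almost
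surely finite patience time. The inter-arrival times need only be positive with
finite mean. The formula consists of an explicit, geometrically convergent
series and a finite linear system which always has a unique solution. The
second result concerns the GI/M/$c$+G queue with finite mean patience, where the
linear system is solved as well. Swensen (2022) treated phase type renewal
arrivals, exponential service and constant patience, under eigenvalue
conditions that are not needed here.
\end{abstract}

\section{Introduction}
In a queue with impatient customers, a customer gives up if service has not
begun within his or her patience time. The suffix +D denotes a constant patience
time and +G a general one. The remaining load of a server is the time it would
stay busy if arrivals stopped. The smallest load is the virtual waiting time,
and the joint distribution of the loads also describes any chosen group of
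servers.

Swensen (1986) found this joint distribution for the GI/M/$c$+D queue with Coxian
inter-arrival times. Theorem 1 of Swensen (2022) extends it to a phase type
distribution $(\bg,T)$. That theorem requires, among other things, that each of
the matrices $T+c\mu\e\bg$ and $T-T\e\bg$ has distinct eigenvalues, where $\mu$
is the service rate and $\e$ is a column of ones.

We show that no phase structure is needed in the arrivals. Theorem \ref{th:1}
gives the joint distribution for semi-Markov (SM) arrivals with finitely many
states and arbitrary positive inter-arrival times of finite mean. These may, for
instance, be constant or heavy tailed. The theorem also allows any almost surely
finite patience time and a different phase type service distribution at each
server. It has no condition on eigenvalues or on the traffic intensity.
Theorem \ref{th:2} treats the GI/M/$c$+G queue with finite mean patience. There
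every constant is given by a formula, so no roots have to be located and no
linear system remains.

The closest multi-server results on waiting times assume Poisson, phase type or
Markovian (MAP) arrivals. Baccelli and H\'ebuterne (1981) solved M/M/$c$+G. Choi,
Kim and Zhu (2004) and Kawanishi and Takine (2016) solved MAP/M/$c$+D, and
Kawanishi and Takine (2015) gave a matrix exponential form for PH/M/$c$+D. The
M/PH/$c$+D queue is treated by Kawanishi and Takine (2016) and He, Zhang and Ye
(2018). He and Wu (2020) analysed the MAP/PH/$c$ queue when the patience time has
finitely many values. The method of Gursoy, Mehr and Akar (2019) for MAP/M/$c$+G
is exact for discrete patience times and uses discretization otherwise. For
general renewal arrivals, Finch (1960) and Bae and Kim (2010) solved the single
server queue GI/M/1+D. We know of no earlier exact solution of GI/M/$c$+G with
both distributions general, even for the virtual waiting time alone.

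Several tools are borrowed. Recording the service phases at the moment when a
waiting customer would enter service is a known device, see Asmussen and
M{\o}ller (2001), He, Zhang and Ye (2018) and Adan, Hathaway and Kulkarni (2019).
Integral equations for the offered waiting time go back to Daley (1965) and
Baccelli, Boyer and H\'ebuterne (1984), and the latter solve the M/G/1+G equation
by a series. Binomial moments are used as in Tak\'acs (1962). The step specific to
this note is to solve the stationary equations outwards from a level $\tau$ that
the patience time rarely exceeds. Above $\tau$ they define a contraction, and
below $\tau$ they are of Volterra type. The solutions with an exponential moment
therefore form a space of finite dimension, whatever the inter-arrival and
patience distributions are.

Section 2 states the two theorems. Section 3 treats the virtual waiting time and
recovers the known formulas. Section 4 solves the linear equations for
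GI/M/$c$+G, which completes the proof of Theorem \ref{th:2}. Theorem \ref{th:1} is
proved in Appendix A, using three lemmas from Appendix B.

\section{Distribution of remaining loads}
Customers arrive at times $0=t_0<t_1<\cdots$ to an initially empty system. Put
$A_n=t_{n+1}-t_n$. The arrival process has states $J_n\in\{1,\ldots,m\}$ and an
$m\times m$ kernel $F$:
\[
P(J_{n+1}=k,\,A_n\in da\mid J_0,\ldots,J_n,A_0,\ldots,A_{n-1})=F_{J_nk}(da).
\]
Renewal arrivals correspond to $m=1$. Service times at server $i$ are of phase
type $(\boldsymbol{\beta}_i,S_i)$ with $d_i$ phases, where $\boldsymbol{\beta}_i$
is a probability vector and $S_i$ is nonsingular. Put $\s_i=-S_i\e$. The patience
times are copies of a variable $D\ge0$, and $H(x)=P(D\ge x)$. The service times,
the patience times and the arrival process are mutually independent.

Service is first-come first-served, and a customer who finds several idle
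servers chooses one uniformly at random. The remaining loads are
$V(t)=(V_1(t),\ldots,V_c(t))$. Customer $n$ is served if and only if his or her
patience time is at least $W_n=\min_iV_i(t_n-)$. By the stationary probability
of a set we mean the almost sure long-run fraction of time that $V(t)$ spends
in it.

\begin{Assumption}\label{as:1}
\begin{itemize}
\item[i)] The stochastic matrix $F([0,\infty))$ is irreducible, and the
inter-arrival times are positive with finite means.
\item[ii)] $P(D<\infty)=1$.
\end{itemize}
\end{Assumption}
Let $1/\lambda$ be the mean of $A_n$ when $J_n$ is stationary.

A phase vector is $z=(z_1,\ldots,z_c)$ with $0\le z_i\le d_i$, where $0$ means
idle. Let $E$ consist of the phase vectors with no zero and $E_0$ of the others.
When no new service starts, the phase vector is a Markov process whose
generator, partitioned according to $(E,E_0)$, is
\[
Q=\begin{pmatrix}S&L\\0&Q_0\end{pmatrix},\qquad S=S_1\oplus\cdots\oplus S_c .
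\]
Here $\oplus$ is the Kronecker sum, and $L$ changes coordinate $i$ to $0$ at rate
$\s_i(z_i)$. The start of a service at a randomly chosen idle server is a
transition out of a state in $E_0$. Let $B_1$ and $B_0$ be the blocks of its
transition matrix that lead to $E$ and to $E_0$. Then $LB_0=0$ and
\[
C:=LB_1=\s_1\boldsymbol{\beta}_1\oplus\cdots\oplus\s_c\boldsymbol{\beta}_c .
\]
Let $P_{x,z}$ be the law of $(x+R_1,\ldots,x+R_c)$, where the $R_i$ are
independent residual service times from the phases $z_i$, and $R_i=0$ if $z_i=0$.

Row vectors are indexed by pairs $(j,z)$. A matrix $M$ acting on phases is
identified with $I_m\otimes M$, and $F$ is identified with $F\otimes I$ for an
identity of the appropriate size. With this convention $F$ commutes with $S$, $L$
and $Q_0$. The number of pairs with $z\in E$ is $N=md_1\cdots d_c$. We write
$|\cdot|$ for the largest absolute row sum of a matrix or row vector, and a hat
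for the Laplace--Stieltjes transform.

Let $U=\sum_{n\ge1}F^{*n}$ be the renewal measure. Because the inter-arrival
times are positive, $|\hat F(\alpha)|<1$ for $\alpha>0$, and
$\hat U(\alpha)=\hat F(\alpha)(I-\hat F(\alpha))^{-1}\to0$ as $\alpha\to\infty$.
Fix $\eta>0$ so small that all eigenvalues of $S+\eta I$ have negative real
parts. Then fix $\tau\ge0$ so large that
\begin{equation}\label{eq:rho}
\varrho:=P(D>\tau)\,\bigl(1+|C(-S-\eta I)^{-1}|\bigr)\,|\hat U(\eta)|<1 .
\end{equation}
This is possible by Assumption \ref{as:1} ii). If $D$ is bounded, its upper bound
can serve as $\tau$, and then $\varrho=0$.

Let $\cL$ be the Banach space of functions $f$ on $(0,\infty)$, with values in the
row vectors of length $N$, such that
$\|f\|=\int_0^\infty e^{\eta x}|f(x)|\,dx<\infty$. For a matrix measure $G$ put
$(f\star G)(x)=\int f(x+a)\,G(da)$. Define
\[
\cG f(x)=\int_\tau^xH(y)f(y)\,Ce^{S(x-y)}dy,\qquad
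\cT f=(\cG f-Hf)\star U,
\]
where $\int_\tau^x=-\int_x^\tau$ for $x<\tau$. These operators act on matrix
functions row by row. The basic $N\times N$ matrix functions are
\begin{equation}\label{eq:Psi}
\begin{gathered}
\Psi_0(x)=\int e^{S(x+a-\tau)}U(da),\qquad
\Psi=\sum_{n=0}^\infty\cT^n\Psi_0,\\
\Phi(x)=e^{S(x-\tau)}+\cG\Psi(x).
\end{gathered}
\end{equation}
Finally, put $\Omega=[\Phi+(1-H)\Psi]L$ and
\begin{gather*}
\Gamma(x)=\int_{[x,\infty)}e^{Q_0(a-x)}F(da),\qquad
\bar\Gamma(x)=\int_x^\infty\Gamma(y)\,dy,\\
\Lambda=\int_0^\infty\Omega(x)\Gamma(x)\,dx\;(I-B_0\Gamma(0))^{-1}.
\end{gather*}
The inverse exists by Lemma \ref{lem:inv}. We write $v_{(1)}=\min_iv_i$.

\begin{Theorem}\label{th:1}
Consider the SM/PH/$c$+G queue under Assumption \ref{as:1}. The series in
(\ref{eq:Psi}) converges in $\cL$, with
$\limsup_n\|\cT^n\Psi_0\|^{1/n}\le\varrho$. The equations
\begin{align}
\bd\,[\Phi(0)-\Lambda B_1]&=0,\label{eq:d1}\\
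\bd\Bigl[\Lambda\e+\int_0^\infty\Psi(x)L\e\,dx\Bigr]&=1\label{eq:d2}
\end{align}
have exactly one solution $\bd\in\mathbb{R}^N$. The stationary distribution of
the remaining loads exists. On $\{v_{(1)}>0\}$ it has the density
\begin{equation}\label{eq:dens}
\lambda\,\bd\int_{v_{(1)}}^\infty[\Phi(y)-H(y)\Psi(y)]\,dy\;
\Bigl(\e\otimes\bigotimes_{i=1}^ce^{S_i(v_i-v_{(1)})}\s_i\Bigr).
\end{equation}
On $\{v_{(1)}=0\}$ it equals $\sum_{j}\sum_{z\in E_0}w_{jz}P_{0,z}$, where
\begin{equation}\label{eq:bdry}
w=\lambda\,\bd\Bigl[\Lambda B_0\bar\Gamma(0)+
\int_0^\infty\Omega(x)\bar\Gamma(x)\,dx\Bigr].
\end{equation}
\end{Theorem}

{\em Remark 1.} Appendix A shows that $V$ is regenerative with finite mean cycle
length. If $F$ has a density, as it does for phase type and Markovian arrivals,
so has the cycle length. The law of $V(t)$ then converges in total variation to
the stationary distribution (Asmussen (2003), Corollary VI.1.4). Thus the
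asymptotic distribution studied by Swensen (2022) is a case of Theorem
\ref{th:1}.\\

Now let the arrivals be renewal and all service times exponential with rate
$\mu$. Then $N=1$. Put
\[
\theta=c\mu,\qquad f_j=\hat F(j\mu),\qquad u=\hat U(\theta)=\frac{f_c}{1-f_c},
\]
and define a measure, which does not involve the patience time, by
\[
K(dy)=e^{-\theta y}U(dy)+\theta\Bigl(\int_{[0,y]}e^{-\theta a}U(da)\Bigr)dy .
\]
With the term $n=0$ read as $1$, let
\begin{align}
\psi(x)&=\theta u\sum_{n=0}^\infty(-1)^n\int\!\cdots\!\int
\prod_{k=1}^nH(x+y_1+\cdots+y_k)\,K(dy_1)\cdots K(dy_n),\label{eq:psi}\\
\varphi(x)&=1-\int_x^\infty H(y)\psi(y)\,dy.\label{eq:phi}
\end{align}
For $1\le j\le c$ and $0\le n\le c-1$ define the constants
\begin{align}
\zeta_j&=\int_0^\infty e^{-\theta x}[\theta\varphi(x)+(1-H(x))\psi(x)]
\int_{[x,\infty)}e^{-j\mu(a-x)}F(da)\,dx,\nonumber\\
b_n&=\sum_{j=n+1}^c\Bigl[\binom cj\varphi(0)-\binom{c-1}j\frac{\zeta_j}{f_j}\Bigr]
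\prod_{i=n+1}^{j-1}\frac{1-f_i}{f_i},\label{eq:b}\\
\Delta&=b_0+\int_0^\infty e^{-\theta x}\psi(x)\,dx.\label{eq:Delta}
\end{align}

\begin{Theorem}\label{th:2}
Consider the GI/M/$c$+G queue with positive inter-arrival times of finite mean
$1/\lambda$ and a patience time of finite mean. The series (\ref{eq:psi})
converges absolutely and uniformly, faster than any geometric series. On
$\{v_{(1)}>0\}$ the stationary distribution of the remaining loads has the density
\begin{equation}\label{eq:dens2}
\frac{\lambda\mu^{c-1}}{c\,\Delta}\,\varphi(v_{(1)})\,e^{-\mu(v_1+\cdots+v_c)} .
\end{equation}
For $1\le k\le c-1$, exactly $k$ servers are busy with probability
\begin{equation}\label{eq:Pk}
\frac{\lambda}{k\mu\Delta}\sum_{n=k-1}^{c-1}(-1)^{n-k+1}\binom n{k-1}b_n .
\end{equation}
Given this event, the busy servers form a uniformly chosen set and their loads
are independent exponential variables with rate $\mu$. The remaining mass is at
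the origin.
\end{Theorem}

{\em Remark 2.} Suppose that $D$ is finite but has infinite mean. Then
(\ref{eq:b})--(\ref{eq:Pk}) remain valid with $\varphi(x)=e^{\theta x}\Phi(x)$ and
$\psi(x)=\theta e^{\theta x}\Psi(x)$. Indeed, their proof uses the finite mean
only to reach (\ref{eq:mult}) below, which for this choice holds with
$\Delta=1/\bd$.\\

The proof of Theorem \ref{th:1} in Appendix A has three steps. The first is to
observe the queue at arrivals. This gives a Markov chain whose stationary law has
a vector $p$ of atoms at $W_n=0$ and a density $r(x)L$ at $W_n=x>0$. Here $r$ and
an auxiliary absolutely continuous function $g$ belong to $\cL$. With
$q=g+(1-H)r$ they satisfy
\begin{align}
g'&=gS+HrC,\label{eq:s1}\\
r&=q\star F,\label{eq:s2}\\
g(0)&=pB_1,\label{eq:s3}\\
p&=pB_0\Gamma(0)+\int_0^\infty q(x)L\Gamma(x)\,dx,\label{eq:s4}
\end{align}
the first two equations holding almost everywhere. The second step shows that
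\begin{equation}\label{eq:sol}
g=\bd\Phi,\qquad r=\bd\Psi,\qquad p=\bd\Lambda .
\end{equation}
The third step passes from arrival epochs to time averages.

\section{Distribution of the virtual waiting time}
Since $C\e=L\e=-S\e$, equation (\ref{eq:s1}) gives $g'\e=-(g-Hr)L\e$. Both $g$ and
$g'$ are integrable, so $g(x)\to0$ as $x\to\infty$, and
\begin{equation}\label{eq:level}
\int_x^\infty(g-Hr)(y)\,dy\;L\e=g(x)\e .
\end{equation}
Integrate (\ref{eq:dens}) over all coordinates except the smallest. By
(\ref{eq:level}), the virtual waiting time has the density $\lambda\bd\Phi(x)\e$
for $x>0$. The waiting time offered to an arriving customer has the density
$\bd\Psi(x)L\e$. Hence the fraction of customers lost is
$\bd\int_0^\infty(1-H(x))\Psi(x)L\e\,dx$.

In the rest of this section, and in the next, the model is that of Theorem
\ref{th:2}. Thus $S=-\theta$, $C=L\e=\theta$ and $\eta<\theta$.

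\begin{Propo}\label{pr:1}
The series (\ref{eq:psi}) converges as stated in Theorem \ref{th:2}, and there is
a constant $\Delta\ne0$ such that
\begin{equation}\label{eq:mult}
g(x)=\Delta^{-1}e^{-\theta x}\varphi(x),\qquad
\theta r(x)=\Delta^{-1}e^{-\theta x}\psi(x).
\end{equation}
With this constant (\ref{eq:dens2}) holds, and the virtual waiting time has the
density $\lambda\Delta^{-1}e^{-\theta x}\varphi(x)$ for $x>0$.
\end{Propo}

{\em Proof.} For bounded Borel functions $h$ put
$\cK h(x)=\int H(x+y)h(x+y)K(dy)$, so that $\psi=\theta u\sum_n(-\cK)^n1$. Let
$\omega(x)=e^{-\alpha\min(x,x_1)}$ with $\alpha,x_1>0$. Then
$\omega(x+y)=e^{-\alpha y}\omega(x)$ if $x+y\le x_1$, and
$\omega(x+y)\le\omega(x)$ always. The first part of $K$ has mass $u$, and the
second has a density bounded by $\theta u$. Therefore
\[
\cK\omega\le\varepsilon\omega,\qquad
\varepsilon=\hat K(\alpha)+uH(x_1)+\theta u\int_{x_1}^\infty H(y)\,dy,
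\]
where $\hat K(\alpha)=(1+\theta/\alpha)\hat U(\theta+\alpha)$. As $D$ has finite
mean, $\varepsilon$ is arbitrarily small for large $\alpha$ and $x_1$. The bound
$0\le\cK^n1\le e^{\alpha x_1}\varepsilon^n$ proves the convergence.

It follows that $\psi$ and $\varphi$ are bounded and $\psi=\theta u-\cK\psi$. By
(\ref{eq:phi}) and Fubini's theorem, this equation is the same as
\[
\psi(x)=\int(\theta\varphi-H\psi)(x+a)\,e^{-\theta a}U(da).
\]
So $g_0=e^{-\theta x}\varphi$ and $r_0=e^{-\theta x}\psi/\theta$ belong to $\cL$ and
satisfy $g_0'=-\theta g_0+\theta Hr_0$ and $r_0=(g_0-Hr_0)\star U$. Lemma
\ref{lem:series} gives $(g_0,r_0)=g_0(\tau)(\Phi,\Psi)$. Here $g_0(\tau)\ne0$,
because $\varphi(x)\to1$ and so $g_0$ is not identically zero. Also $\bd\neq0$ by
(\ref{eq:d2}). Now (\ref{eq:sol}) yields (\ref{eq:mult}) with
$\Delta=g_0(\tau)/\bd$.

By (\ref{eq:level}) the density (\ref{eq:dens}) equals
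$\lambda\theta^{-1}g(v_{(1)})\mu^c\exp(-\mu\sum_iv_i+\theta v_{(1)})$, which is
(\ref{eq:dens2}). \hfill$\blacksquare$\\

{\em Remark 3.} For Poisson arrivals $K(dy)=\lambda\,dy$, and the series sums to
$\varphi(x)=\exp(-\lambda\int_x^\infty H(y)dy)$. This is the formula of Baccelli
and H\'ebuterne (1981). For general renewal arrivals and $H(x)=e^{-\xi x}$ the
integrals factorize:
\[
\varphi(x)=1+\theta u\sum_{n=1}^\infty\frac{(-1)^ne^{-n\xi x}}{n\xi}
\prod_{i=1}^{n-1}\Bigl(1+\frac\theta{i\xi}\Bigr)
\frac{\hat F(\theta+i\xi)}{1-\hat F(\theta+i\xi)} .
\]

For constant patience there is also a series with nonnegative terms. Write
$\bar F(t)=P(A_n>t)$.

\begin{Propo}\label{pr:2}
Let $D=\tau$ be constant. Then $\varphi(x)=1$ for $x\ge\tau$, and
$\varphi(\tau-t)=e^{-\theta t}h(t)$ for $0\le t\le\tau$, where
\begin{equation}\label{eq:h}
h=h_0+\sum_{n=1}^\infty\theta^n\bar F^{*n}*h_0,\qquad
h_0(t)=\frac{\theta}{1-f_c}\int_0^\infty e^{-\theta a}\bar F(t+a)\,da ,
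\end{equation}
and $*$ is the convolution of functions on $[0,\infty)$. If $F$ is of phase type
$(\bg,T)$, then
\begin{equation}\label{eq:KT}
h(t)=\hat{\mathbf v}\,e^{(T+\theta\e\bg)t}\e,\qquad
\hat{\mathbf v}=\frac{\bg(\theta I-T)^{-1}}{\bg(\theta I-T)^{-1}\e}.
\end{equation}
\end{Propo}

{\em Proof.} For $x>\tau$ we have $\varphi=1$ and $\psi=\theta u$, so
$q=(1+u)g=g/(1-f_c)$. For $x\le\tau$ we have $q=g$. By (\ref{eq:level}) and
(\ref{eq:s2}),
\[
g(x)=\theta\int_x^\infty(q-r)(y)\,dy=\theta\int_0^\infty q(x+a)\bar F(a)\,da .
\]
Split the last integral at $a=\tau-x$. This shows that $h(t)=g(\tau-t)/g(\tau)$
satisfies $h=h_0+\theta\bar F*h$. That Volterra equation has a bounded kernel, so
(\ref{eq:h}) is its only locally bounded solution.

In the phase type case $\bar F(a)=\bg e^{Ta}\e$ and
$h_0(t)=\hat{\mathbf v}e^{Tt}\e$. Multiply the identity
\[
e^{(T+\theta\e\bg)t}=e^{Tt}+\theta\int_0^te^{(T+\theta\e\bg)(t-a)}\e\bg e^{Ta}da
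\]
by $\hat{\mathbf v}$ on the left and $\e$ on the right. The result says that
(\ref{eq:KT}) solves the same equation. \hfill$\blacksquare$\\

{\em Remark 4.} Formula (\ref{eq:KT}) is due to Kawanishi and Takine (2015). If
$T+\theta\e\bg$ has distinct eigenvalues, $h$ is a linear combination of
exponentials, and (\ref{eq:dens2}) takes the form in Theorem 1 of Swensen (2022).
Outside the phase type class the form can be quite different. By (\ref{eq:h}),
$e^{-\theta t}h(t)$ has, for large $\alpha$, the Laplace transform
\[
\frac{1+u}{\alpha}-\frac{u(\alpha+\theta)}{\alpha(\alpha+\theta\hat F(\alpha+\theta))}.
\]
For a constant inter-arrival time $a$, expansion in powers of $\hat F$ shows that
$\varphi$ is piecewise polynomial. For $0\le t\le\tau$,
\[
\varphi(\tau-t)=1+u-u\sum_{0\le n\le t/a}(-e^{-\theta a})^n
\Bigl[\frac{(\theta(t-na))^n}{n!}+\frac{(\theta(t-na))^{n+1}}{(n+1)!}\Bigr].
\]

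\section{Solution of the linear equations for GI/M/$c$+G}
To finish the proof of Theorem \ref{th:2} we identify the constant $\Delta$ of
Proposition \ref{pr:1} and the distribution on $\{v_{(1)}=0\}$. For
$0\le k\le c-1$ let $p_k/\Delta$ be the stationary probability that an arrival
finds exactly $k$ busy servers. Put
\[
\tilde b_j=\sum_{k=0}^{c-1}\binom kjp_k,\qquad 0\le j\le c .
\]
Then $\tilde b_c=0$. By (\ref{eq:s3}) and (\ref{eq:mult}),
$\tilde b_{c-1}=p_{c-1}=\varphi(0)$.

Suppose that $\ell$ servers are busy and no service starts. The number still busy
after a time $a$ is binomial, with $j$th binomial moment
$\binom\ell je^{-j\mu a}$. Apply this to (\ref{eq:s4}). In the first term
$\ell=k+1$ with $k\le c-2$. In the second term $\ell=c-1$, and
$\Delta\,q(x)L\e=e^{-\theta x}[\theta\varphi+(1-H)\psi](x)$. Hence, for
$1\le j\le c-1$,
\begin{align*}
\tilde b_j&=f_j\sum_{k=0}^{c-2}\binom{k+1}jp_k+\binom{c-1}j\zeta_j\\
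&=f_j\Bigl[\tilde b_j+\tilde b_{j-1}-\binom cj\varphi(0)\Bigr]+\binom{c-1}j\zeta_j .
\end{align*}
Equivalently,
\[
\tilde b_{j-1}=\frac{1-f_j}{f_j}\,\tilde b_j+\binom cj\varphi(0)
-\binom{c-1}j\frac{\zeta_j}{f_j},
\]
and this also holds for $j=c$. Iterating downwards from $j=c$ gives
$\tilde b_n=b_n$ as defined in (\ref{eq:b}). The total mass at arrivals is
$b_0/\Delta+\theta\int_0^\infty r(x)dx=1$, which is (\ref{eq:Delta}). Binomial
inversion gives $p_k=\sum_{n=k}^{c-1}(-1)^{n-k}\binom nkb_n$.

Let $1\le k\le c-1$. The number of busy servers moves from $k-1$ to $k$ at the
long-run rate $\lambda p_{k-1}/\Delta$. While it equals $k$ nobody waits, so it
moves to $k-1$ with intensity $k\mu$. The two kinds of transition alternate, and
equating their rates gives (\ref{eq:Pk}). The conditional law of the loads follows
from the last assertion of Theorem \ref{th:1} and the symmetry of the servers.
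\hfill$\blacksquare$\\

{\em Remark 5.} As a check, take $D=0$. Then $\varphi=1$, and the bracket in
(\ref{eq:b}) equals $u\binom cj(1-f_j)/f_j$. The loss probability $u/\Delta$ becomes
\[
\Bigl[\sum_{j=0}^c\binom cj\prod_{i=1}^j\frac{1-f_i}{f_i}\Bigr]^{-1},
\]
which is Palm's formula for the GI/M/$c$ loss system, see Tak\'acs (1962).

\section*{Appendices}
\appendix
\section{Stationary solution of the embedded Markov chain}
This appendix proves Theorem \ref{th:1}. The assertion about the series is part of
Lemma \ref{lem:series}.

{\em First step: the chain and its equations.} Delete customers $n,n+1,\ldots$,
and let $Z_n\in E_0$ be the phase vector of the resulting system at time
$t_n+W_n$. The times $t_n+W_n$ are nondecreasing in $n$. So every earlier customer
who is served has entered service by time $t_n+W_n$, and $V_i(t_n-)-W_n$ is the
residual service time of server $i$ at that time. Let $W_n^+$ and $Z_n^+$ be the
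corresponding quantities when customer $n$ is included. The state
$X_n=(W_n,J_n,Z_n)$ changes as follows.

\begin{itemize}
\item[a)] With probability $1-H(W_n)$ the customer is lost, and
$(W_n^+,Z_n^+)=(W_n,Z_n)$.
\item[b)] Otherwise the phase vector jumps according to $(B_1,B_0)$. It then runs
with generator $Q$ until the first time $Y\ge0$ at which it is in $E_0$. Its value
at that time is $Z_n^+$, and $W_n^+=W_n+Y$.
\item[c)] The pair $(A_n,J_{n+1})$ is drawn from row $J_n$ of $F$. If $A_n<W_n^+$,
then $W_{n+1}=W_n^+-A_n$ and $Z_{n+1}=Z_n^+$. Otherwise $W_{n+1}=0$, and $Z_{n+1}$
results from running $Q_0$ from $Z_n^+$ for the time $A_n-W_n^+$.
\end{itemize}

This construction reveals the phase processes only up to the successive stopping
times $t_n+W_n$ and $t_n+W_n^+$. By induction and the strong Markov property,
$(X_n)$ is a Markov chain. Moreover, given what has been revealed up to the
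respective time, $V(t_n-)$ has the law $P_{W_n,Z_n}$ and $V(t_n)$ has the law
$P_{W_n^+,Z_n^+}$. Two services almost surely do not end together. We therefore
restrict the state space so that $Z_n$ has exactly one zero when $W_n>0$. The rows
of $B_0$ for such phase vectors vanish.

Consider a finite signed measure on the state space. Let it consist of atoms $p$
at $W=0$ and a vector measure $\nu$ on $(0,\infty)$ with
$\|\nu\|=\int e^{\eta x}|\nu|(dx)<\infty$. Steps a) and b) send it to the measure
with atoms $pB_0$ at zero and
\[
\nu^+(dx)=g(x)L\,dx+(1-H(x))\nu(dx)
\]
on $(0,\infty)$, where
\begin{equation}\label{eq:gdef}
g(x)=pB_1e^{Sx}+\int_{(0,x]}H(y)\nu(dy)B_1e^{S(x-y)} .
\end{equation}
The choice of $\eta$ gives $g\in\cL$. Extend $\star$ to measures by
$(\nu\star F)(\cdot)=\int\nu(\cdot+a)F(da)$. By c), the measure $(p,\nu)$ is
invariant if and only if
\begin{equation}\label{eq:invar}
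\nu=\nu^+\star F,\qquad p=pB_0\Gamma(0)+\int\nu^+(dx)\Gamma(x).
\end{equation}
If $\nu(dx)=r(x)L\,dx$, then (\ref{eq:gdef}) is equivalent to (\ref{eq:s1}) together
with (\ref{eq:s3}), and $\nu^+(dx)=q(x)L\,dx$. Since $F$ commutes with $L$, every
solution of (\ref{eq:s1})--(\ref{eq:s4}) with $g,r\in\cL$ gives an invariant
signed measure $(p,rL\,dx)$.

Conversely, let $\pi=(p,\nu)$ be the invariant probability measure from Lemma
\ref{lem:erg}, for which $\|\nu\|<\infty$. Define $g$ by (\ref{eq:gdef}) and regard
it as given. By (\ref{eq:star}), the map $f\mapsto((1-H)f)\star F$ has norm at most
$|\hat F(\eta)|<1$, both on $\cL$ and on measures. So (\ref{eq:s2}) has a unique
solution $r\in\cL$, and the first equation in (\ref{eq:invar}) has a unique
solution of finite norm. Both $\nu$ and $rL\,dx$ solve the latter equation, so
they are equal. Thus $\pi$ comes from a solution of
(\ref{eq:s1})--(\ref{eq:s4}).

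{\em Second step: reduction to a finite system.} By Lemma \ref{lem:series}, the
solutions of (\ref{eq:s1}) and (\ref{eq:s2}) in $\cL$ are exactly the pairs
$(\bd\Phi,\bd\Psi)$ with $\bd\in\mathbb{R}^N$, and $\bd=g(\tau)$. For such a pair,
(\ref{eq:s4}) says that $p=\bd\Lambda$. Equation (\ref{eq:s3}) is then
(\ref{eq:d1}), and the total mass of $(p,rL\,dx)$ is the left side of
(\ref{eq:d2}). Hence $\pi$ supplies a solution of (\ref{eq:d1}) and (\ref{eq:d2})
for which (\ref{eq:sol}) holds.

The difference $\bd$ of two solutions gives an invariant signed measure of total
mass zero. By Lemma \ref{lem:erg} this measure vanishes, so $p=0$ and $rL=0$
almost everywhere. Then (\ref{eq:gdef}) gives $g=0$, and $\bd=g(\tau)=0$. This
proves uniqueness.

{\em Third step: time averages.} The process $V$ regenerates at the arrivals where
$X_n$ equals the empty state $o$ of Lemma \ref{lem:erg}. Let $\sigma$ be the return
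time of the chain to $o$. The expected number of visits to a set during a cycle is
$\mathrm{E}_o\sigma$ times its $\pi$-measure. In particular the mean duration of a
cycle is $\mathrm{E}_o\sigma/\lambda<\infty$. The renewal reward theorem gives, for
bounded Borel $\chi$ and almost surely,
\begin{equation}\label{eq:rr}
\lim_{t\to\infty}\frac1t\int_0^t\chi(V(s))\,ds
=\lambda\,\mathrm{E}_\pi\int_0^{A_0}\chi(V(s))\,ds .
\end{equation}
Let $\bar\chi(x)$ be the column vector with entry $\int\chi\,dP_{x,z}$ at $(j,z)$,
$z\in E_0$. Condition on $W_0^+$, $Z_0^+$ and $A_0$, and let $s<A_0$.

If $s<W_0^+$, then $V(s)$ has the law $P_{W_0^+-s,Z_0^+}$. With $x=W_0^+-s$, these
values of $s$ contribute
\[
\lambda\int_0^\infty\Bigl[\int\Bigl(\int_x^{x+a}q(y)\,dy\Bigr)F(da)\Bigr]
L\bar\chi(x)\,dx
\]
to (\ref{eq:rr}). Write $\int_x^{x+a}=\int_x^\infty-\int_{x+a}^\infty$. In the first
term $F([0,\infty))L\bar\chi=L\bar\chi$, because $\bar\chi$ does not depend on $j$.
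In the second term use (\ref{eq:s2}). Since $q-r=g-Hr$, the contribution is
\[
\lambda\int_0^\infty\Bigl[\int_x^\infty(g-Hr)(y)\,dy\Bigr]L\bar\chi(x)\,dx .
\]
In row $z\in E$ of $L$, server $i$ becomes idle with weight $\s_i(z_i)$. Under the
corresponding law $v_i=x$, and the other loads are independent with densities
$(e^{S_l(v_l-x)}\s_l)(z_l)$ on $v_l>x$. Summing over $(j,z)$ gives (\ref{eq:dens})
on the region where $v_i$ is the smallest coordinate, for each $i$.

If $s\ge W_0^+$, the phase vector at time $s$ is distributed as row $Z_0^+$ of
$e^{Q_0(s-W_0^+)}$. Given that it equals $z$, the loads have the law $P_{0,z}$.
Since
\[
\int_{[x,\infty)}\int_x^ae^{Q_0(s-x)}ds\,F(da)=\bar\Gamma(x),
\]
these values of $s$ contribute
$\lambda[pB_0\bar\Gamma(0)+\int_0^\infty q(x)L\bar\Gamma(x)dx]\,\bar\chi(0)$. By
(\ref{eq:sol}) this is $w\bar\chi(0)$ with $w$ as in (\ref{eq:bdry}).
\hfill$\blacksquare$

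\section{Some lemmas}
For a nonnegative matrix measure $G$ and $\alpha>0$, Fubini's theorem gives
\begin{equation}\label{eq:star}
\int_0^\infty e^{\alpha x}|(f\star G)(x)|\,dx\le
|\hat G(\alpha)|\int_0^\infty e^{\alpha x}|f(x)|\,dx .
\end{equation}
The same bound holds with a vector measure in place of $f$.

\begin{lemma}\label{lem:series}
The operators $\cG$ and $\cT$ are bounded on $\cL$, and the spectral radius of
$\cT$ is at most $\varrho$. For $g,r\in\cL$, equation (\ref{eq:s2}) is equivalent
to $r=(g-Hr)\star U$. The solutions of (\ref{eq:s1}) and (\ref{eq:s2}) in $\cL$ are
exactly the pairs $(\bd\Phi,\bd\Psi)$, $\bd\in\mathbb{R}^N$, and $\bd=g(\tau)$.
\end{lemma}

{\em Proof.} Write $\cL=\cL_1\oplus\cL_2$, where functions in $\cL_1$ vanish on
$(\tau,\infty)$ and functions in $\cL_2$ vanish on $(0,\tau]$.

Let $f\in\cL_2$. Then $\cG f$ vanishes on $(0,\tau]$, and $H\le P(D>\tau)$ on
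$(\tau,\infty)$. The matrix $Ce^{St}$ is nonnegative, and
$\int_0^\infty e^{\eta t}Ce^{St}dt=C(-S-\eta I)^{-1}$. Hence
\[
\|Hf\|\le P(D>\tau)\|f\|,\qquad
\|\cG f\|\le P(D>\tau)\,|C(-S-\eta I)^{-1}|\,\|f\| .
\]
By (\ref{eq:star}) and (\ref{eq:rho}), $\|\cT f\|\le\varrho\|f\|$.

Let $f\in\cL_1$. Then $\cG f$ and $\cT f$ also lie in $\cL_1$. On this subspace
$\|f\|_\alpha=\int_0^\tau e^{\alpha x}|f(x)|dx$ is an equivalent norm for every
$\alpha$. For $\alpha>|S|$,
\[
\|\cG f\|_\alpha\le|C|\int_0^\tau|f(y)|\int_0^ye^{\alpha x+|S|(y-x)}dx\,dy
\le\frac{|C|}{\alpha-|S|}\|f\|_\alpha ,
\]
and therefore
\[
\|\cT f\|_\alpha\le\Bigl(1+\frac{|C|}{\alpha-|S|}\Bigr)|\hat U(\alpha)|\,\|f\|_\alpha .
\]
The factor tends to zero as $\alpha\to\infty$, so $\cT$ has spectral radius zero
on $\cL_1$.

Thus $\cT$ is bounded and block triangular, and its diagonal blocks have spectral
radii $0$ and at most $\varrho$. Its own spectral radius is then at most
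$\varrho<1$, and $(I-\cT)^{-1}=\sum_n\cT^n$. The rows of $e^{S(x-\tau)}$ belong to
$\cL$, and by (\ref{eq:star}) so do those of $\Psi_0$. This proves the convergence
in (\ref{eq:Psi}) at the stated rate.

Equation (\ref{eq:s2}) reads $r-r\star F=(g-Hr)\star F$. The map $f\mapsto f\star F$
has norm less than one, so this is equivalent to $r=(g-Hr)\star U$. By variation
of constants, (\ref{eq:s1}) is equivalent to $g=\bd e^{S(x-\tau)}+\cG r$ with
$\bd=g(\tau)$. With this $g$ the equation for $r$ is $r=\bd\Psi_0+\cT r$. Its only
solution in $\cL$ is $r=\bd\Psi$, and then $g=\bd\Phi$. \hfill$\blacksquare$

\begin{lemma}\label{lem:erg}
Let $o$ be the state with $W=0$, $J=1$ and all servers idle. The chain $(X_n)$
reaches $o$ almost surely from every state, and its mean return time to $o$ is
finite. It has a unique invariant probability measure $\pi$, and
$\mathrm{E}_\pi e^{\eta W_0}<\infty$. Every finite invariant signed measure is a
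multiple of $\pi$.
\end{lemma}

{\em Proof.} We first show that, for each $x_0$, the state $o$ is reached from
$\{W\le x_0\}$ within a bounded number of steps with probability bounded below.
Choose $a>0$ such that $F_{jk}((a,\infty))>0$ whenever $F_{jk}\ne0$, and choose
$n_0$ with $n_0a>x_0+1$. From each $j$ the chain $(J_n)$ has a path to $1$ of some
length $\ell\in[n_0,n_0+m]$. Take $\varepsilon>0$ with
$(n_0+m+1)\varepsilon<\min(a,1)$.

Consider the event that this path is followed with all inter-arrival times above
$a$, and that the $c$ initial residual times and the service times of the first
$\ell$ customers are all below $\varepsilon$. A phase type time started in any
phase is below $\varepsilon$ with positive probability. So the probability of the
event is bounded below on $\{W\le x_0\}$. On the event, all this work is finished
by time $\max(x_0,t_{\ell-1})+(\ell+1)\varepsilon<t_\ell$, and hence $X_\ell=o$.
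The chain is therefore irreducible with accessible atom $o$, and the sets
$\{W\le x_0\}$ are petite.

Next let $M$ be the largest value of $\mathrm{E}e^{\eta Y}$ over the initial phase
vectors in step b). It is finite by the choice of $\eta$. Since
$W_{n+1}=\max(W_n^+-A_n,0)$,
\[
\mathrm{E}[e^{\eta W_{n+1}}\mid X_n]\le1+|\hat F(\eta)|\,(1+MH(W_n))\,e^{\eta W_n}.
\]
Now $|\hat F(\eta)|<1$ and $H(x)\to0$. So there are $\kappa<1$ and finite $b$ and
$x_0$ with
\[
\mathrm{E}[e^{\eta W_{n+1}}\mid X_n]\le\kappa e^{\eta W_n}+b\,\mathbf 1\{W_n\le x_0\}.
\]
An irreducible chain with such a drift towards a petite set is positive Harris
recurrent, and its invariant law satisfies
$(1-\kappa)\mathrm{E}_\pi e^{\eta W_0}\le b$; see Meyn and Tweedie (2009),
Theorems 11.3.4 and 14.3.7. As $o$ is an accessible atom, this gives all the
assertions except the last.

Let $P$ be the transition kernel and let a finite signed measure satisfy
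$\xi=\xi P$. Its positive part satisfies $\xi_+\le\xi_+P$. The two sides have the
same mass, so they are equal, and $\xi_+$ is a multiple of $\pi$. The same applies
to the negative part. \hfill$\blacksquare$

\begin{lemma}\label{lem:inv}
The matrix $I-B_0\Gamma(0)$ is nonsingular.
\end{lemma}

{\em Proof.} The matrix $B_0\Gamma(0)$ is nonnegative. The sum of row $(j,z)$ of its
$c$th power is the probability that, starting from $X_0=(0,j,z)$, each of the
customers $0,\ldots,c-1$ leaves some server idle on entering service. A phase type
time started in any phase is unbounded, so with positive probability no service
ends by time $t_{c-1}$. In that case one of these customers takes the last idle
server. Hence $|(B_0\Gamma(0))^c|<1$. \hfill$\blacksquare$

\end{document}
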